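# A SHORT PROOF OF CONSISTENCY FOR YAKOWITZ'S ESTIMATOR OF MARKOV TRANSITION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

Consider an irreducible Markov chain in $\mathbb R^d$ whose transition function $F(y|x)$ is continuous in $x$ for each $y$, and whose limiting distribution $\pi$ dominates the transition laws. We give a short proof that, with probability 1, Yakowitz's estimator $F_n(y|x)$ converges to $F(y|x)$ for all $y$ and all $x$ in the support of $\pi$. The convergence is uniform in $y$ if $F$ is also continuous in $y$, or if its continuity in $x$ is uniform in $y$. The sampling error is controlled by Markov's inequality for a product with mean one. An example shows that uniform convergence can fail without an added condition, although the original statement includes none. We give a necessary and sufficient condition for it.

*AMS subject classifications.* Primary 62M05; secondary 62G05.
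*Key words and phrases.* Markov chain, transition function, strong consistency, Voronoi cell, martingale.

**1. Introduction.** Let $\{X_n\}_{n\ge0}$ be a Markov chain in $\mathbb R^d$ with transition law $P(x,\cdot)$, and put
$$F(y|x)=P(x,\{u:u\le y\}).$$
Inequalities between vectors are read in each coordinate. A probability measure $\pi$ is a *limiting distribution* if $\Pr[X_n\le y]\to\pi\{u:u\le y\}$ for every $y$. A set $A$ is *absorbing* if $P(x,A)=1$ for all $x\in A$. Irreducibility will be used only through the fact that two nonempty absorbing sets must intersect. We write $S(x,r)$ for the open ball with center $x$ and radius $r$, and $\mathfrak X$ for the support of $\pi$.

Yakowitz [8] constructed an estimator $F_n$ and asserted that, with probability 1,
$$\sup_y|F_n(y|x)-F(y|x)|\to0 \tag{1.1}$$
for every $x\in\mathfrak X$. Our aim is a simple and complete proof of this result.

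The continuity hypothesis needs a comment. The introduction of [8] calls $F$ continuous. If this means continuity in $(x,y)$, then Theorem 1 below contains the whole assertion. The formal statement in [8], however, asks only for continuity in $x$ at each fixed $y$. *Under that reading (1.1) is false in general*, as we show in Section 3. We nevertheless work under this weaker hypothesis. We prove convergence at every $y$, and we show that (1.1) holds exactly when the bias of the estimator vanishes uniformly. A sufficient condition, which allows atoms, is
$$\lim_{z\to x}\ \sup_y|F(y|z)-F(y|x)|=0. \tag{1.2}$$

The only earlier proof that we know for this estimator is the one in [8], which followed work of Roussas [4]. It conditions on the numbers of observations in the selected cells, treats the successors as Bernoulli trials, and applies a large deviation form of the de Moivre–Laplace theorem. Independence under that conditioning is not justified there, and the counts depend on the successors. Further steps compare unequal success probabilities, trim the cells, and remove stationarity by tail field theorems. Here one product with mean one replaces the conditioning, the large deviation theorem and the comparison. Convexity replaces the trimming, and absolute continuity replaces the tail field theorems. Aperiodicity is not needed.

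The tools are not new. From [8] we keep the use of the ergodic theorem to find a well-populated cell near $x$, and the final appeal to the Glivenko–Cantelli argument. Splitting the error into a martingale part and a bias is familiar; see [2] and, for exponential bounds with a random number of observations, [1] and [3]. The product, together with the inequality $\log(1+u)\ge u-u^2$, is the device used by Shafer and Vovk [6, Chapter 3] to prove the bounded strong law. Consistency of different, nearest neighbor, estimators for Harris recurrent chains is treated in [5] and [9].

**2. The estimator and its consistency.** We recall the construction of [8]. Fix a dense sequence $\{c_j\}$ in $\mathbb R^d$, whose terms are called *representative states*. For $j\le n^{1/2}$ define the *cell* of $c_j$ and its set of visiting times by
$$V_{j,n}=\{z:\|z-c_j\|\le\|z-c_k\|\text{ for all }k\le n^{1/2}\},\qquad I_{j,n}=\{1\le i\le n:X_i\in V_{j,n}\}.$$
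The cells are convex and nonrandom, and they cover $\mathbb R^d$. With $[\,\cdot\,]$ denoting the integer part, let
$$C_n=\{c_j:j\le n^{1/2},\ |I_{j,n}|\ge[n^{1/3}]\}.$$
This set is nonempty by the pigeonhole principle. Let $c_n(x)$ be its member nearest to $x$, with ties going to the least index. Write $V_n(x)$ and $I_n(x)$ for the corresponding cell and set of times, and put
$$\mu_{n,x}(H)=\frac1{|I_n(x)|}\sum_{i\in I_n(x)}1_H(X_{i+1}),\qquad \bar\mu_{n,x}(H)=\frac1{|I_n(x)|}\sum_{i\in I_n(x)}P(X_i,H).$$
The estimator $F_n(\cdot|x)$ is the distribution function of $\mu_{n,x}$. Let $\bar F_n(\cdot|x)$ be that of $\bar\mu_{n,x}$. We call $\bar F_n-F$ the bias.

THEOREM 1. *Let $\{X_n\}$ be irreducible, with any initial law, and let $F(y|x)$ be continuous in $x$ for each $y$. Assume that the chain has a limiting distribution $\pi$ which dominates every $P(x,\cdot)$. Then, with probability 1, the following hold for all $x\in\mathfrak X$.*

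(a) *$F_n(y|x)\to F(y|x)$ for every $y$.*

(b) *The uniform convergence (1.1) holds if and only if $\sup_y|\bar F_n(y|x)-F(y|x)|\to0$.*

(c) *In particular, (1.1) holds if $F(\cdot|x)$ is continuous, and also if (1.2) holds at $x$.*

PROOF. We start from the ergodic theorem: for each Borel set $A$, with probability 1,
$$n^{-1}\sum_{i=1}^n1_A(X_i)\to\pi(A). \tag{2.1}$$
Indeed, letting $n\to\infty$ in $\Pr[X_{n+1}\le y]=E\,F(y|X_n)$ shows that $\pi$ is invariant. The chain started from $\pi$ is ergodic by irreducibility.¹ Birkhoff's theorem gives (2.1) for that chain. It then holds for ours, because $\pi$ dominates the law of $X_1$.

*The selected cell shrinks to $x$.* Suppose that (2.1) holds for all balls with rational center and radius. Fix $x\in\mathfrak X$ and $r>0$. The ball $S(x,r)$ contains a rational ball of positive $\pi$ measure, so for large $n$ it contains more than $n^{5/6}$ of $X_1,\dots,X_n$. By compactness, for large $n$ every $z$ with $\|z-x\|\le3r$ is at distance less than $r$ from some $c_k$ with $k\le n^{1/2}$.

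One of the at most $n^{1/2}$ cells therefore holds at least $n^{1/3}$ of the observations in $S(x,r)$. Its representative state belongs to $C_n$ and is at distance less than $r$ from these observations. Hence $\|c_n(x)-x\|<2r$. A point $z$ with $\|z-x\|=3r$ is farther than $r$ from $c_n(x)$, so it is not in $V_n(x)$. Since $V_n(x)$ is convex and contains $c_n(x)$, it lies inside $S(x,3r)$. Thus, with probability 1,
$$\sup_{z\in V_n(x)}\|z-x\|\to0\qquad\text{for all }x\in\mathfrak X. \tag{2.2}$$

*The sampling error vanishes.* Fix a Borel set $H$ and put $\xi_i=1_H(X_{i+1})-P(X_i,H)$. For $n\ge64$, $j\le n^{1/2}$ and $t=\pm n^{-1/6}$, consider
$$W=\prod_{i=1}^n\bigl(1+t\,1_{V_{j,n}}(X_i)\,\xi_i\bigr).$$
The $i$th factor is positive and has conditional mean 1 given $X_0,\dots,X_i$. Hence $EW=1$ and $\Pr[W>n^2]\le n^{-2}$. There are at most $2n^{1/2}$ such products for each $n$. By the Borel–Cantelli lemma, with probability 1 they are all at most $n^2$ once $n$ is large. Since $\log(1+u)\ge u-u^2$ for $|u|\le\frac12$, this gives
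$$t\sum_{i\in I_{j,n}}\xi_i\le t^2|I_{j,n}|+2\log n .$$
Use both signs of $t$, and recall that $|I_n(x)|\ge[n^{1/3}]$. With probability 1, for large $n$,
$$\sup_x|\mu_{n,x}(H)-\bar\mu_{n,x}(H)|\le n^{-1/6}+\frac{2n^{1/6}\log n}{[n^{1/3}]}\to0. \tag{2.3}$$

For fixed $y$, (2.2) and continuity give $\bar F_n(y|x)\to F(y|x)$, and then (2.3) gives $F_n(y|x)\to F(y|x)$. It remains to treat all $y$ at once.

*Passage to all $y$.* Let $D$ consist of the rationals, $\pm\infty$, and the atoms of the $d$ one-dimensional marginals of $\pi$. Let $\mathcal H$ be the countable family of sets $\{u\le a\}$ and $\{u<a\}$ with $a\in D^d$. Fix a sample path on which (2.2) holds and (2.3) holds for every $H\in\mathcal H$. Fix $x\in\mathfrak X$ and put $\mu=P(x,\cdot)$. By domination, $D$ contains all atoms of the marginals of $\mu$.

We have convergence at each finite point of $D^d$. Any $y$ lies between two such points $a\le y\le b$ with $F(b|x)-F(a|x)$ arbitrarily small: take $a_k=b_k=y_k$ if $y_k\in D$, and nearby rationals otherwise. Monotonicity proves (a).

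For (b) we use the Glivenko–Cantelli argument in the following form. For any probability measures $\nu_n$,
$$\sup_y|\nu_n\{u\le y\}-\mu\{u\le y\}|\to0\quad\Longleftrightarrow\quad\nu_n(H)\to\mu(H)\ \text{ for all }H\in\mathcal H. \tag{2.4}$$
The forward implication holds because each nonempty $H\in\mathcal H$ is an increasing union of sets $\{u\le y\}$. Conversely, given $\varepsilon>0$, choose $-\infty=s_0<\dots<s_m=\infty$ in $D$ so that every marginal of $\mu$ gives each open interval $(s_{l-1},s_l)$ mass less than $\varepsilon$. This is possible because $D$ is dense and contains the atoms. For any $y$, take consecutive grid points $a_k\le y_k<b_k$ in each coordinate. Then
$$\{u\le a\}\subset\{u\le y\}\subset\{u<b\},$$
and the outer two sets differ in $\mu$ measure by less than $d\varepsilon$. Only finitely many such pairs occur, so the upper limit of the supremum in (2.4) is at most $d\varepsilon$. This proves (2.4).

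By (2.3), the right side of (2.4) holds for $\mu_{n,x}$ if and only if it holds for $\bar\mu_{n,x}$. This is (b).

Under (1.2), the bias vanishes uniformly by (2.2), so (b) gives (1.1). If $F(\cdot|x)$ is continuous, (1.1) follows from (a) and Pólya's theorem: distribution functions on $\mathbb R^d$ that converge pointwise to a continuous distribution function converge uniformly [7, Lemma 2.11]. This proves (c). ∎

¹ We recall the standard reason. For a shift-invariant event $\Gamma$, let $h(z)=\Pr[\Gamma|X_0=z]$. Lévy's zero–one law gives $h(X_n)\to1_\Gamma$, so stationarity forces $h\in\{0,1\}$ $\pi$-almost everywhere. Since $h(z)=\int h(u)P(z,du)$, the sets $\{h=0\}$ and $\{h=1\}$ are absorbing. One of them is therefore empty, and $\Gamma$ has probability 0 or 1.

**3. Transition laws with atoms.** We now show that the hypotheses of Theorem 1, even together with aperiodicity, do not imply (1.1). Take $d=1$. Let $\gamma$ be the standard normal law, and let $Q_z$ be the law of $-|z-1|U$, where $U$ is uniform on $(0,1)$. Define
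$$P(z,\cdot)=\tfrac13(\delta_0+\gamma+Q_z).$$
For $y\ge0$ we have $Q_z(-\infty,y]=1$. For $y<0$ this probability is $1-|y|/|z-1|$ when $|z-1|>|y|$, and 0 otherwise. Thus $F(y|z)$ is continuous in $z$ for every $y$.

The Doeblin bound $P(z,\cdot)\ge\frac13(\delta_0+\gamma)$ makes the chain irreducible and aperiodic. It also gives convergence in total variation to an invariant law $\pi\ge\frac13(\delta_0+\gamma)$. So $\mathfrak X=\mathbb R$, and $\pi$ dominates every $P(z,\cdot)$. All the hypotheses of the theorem printed in [8] are satisfied.

Let $H=(-\infty,0)$. Then $P(z,H)=\frac12$ for $z\ne1$, while $P(1,H)=\frac16$. With probability 1, no $X_i$ with $i\ge1$ equals 1, so $\bar\mu_{n,1}(H)=\frac12$ for all $n$. By (2.3), $\mu_{n,1}(H)\to\frac12$. Letting $y\uparrow0$ for each $n$, we obtain
$$\liminf_n\ \sup_y|F_n(y|1)-F(y|1)|\ge\tfrac13$$
with probability 1, for every choice of the representative states. The step of [8] that fails is the passage from pointwise to uniform convergence. That passage also needs convergence of the left limits in $y$.

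This failure cannot occur at an atom of $\pi$. Under the hypotheses of Theorem 1, suppose that $\pi\{x\}>0$. By (2.1), for large $n$ every cell containing $x$ has its representative state in $C_n$, and therefore $x\in V_n(x)$. By (2.1) and (2.2), the proportion of times $i\in I_n(x)$ with $X_i\ne x$ has upper limit at most
$$\pi(S(x,r)\setminus\{x\})/\pi\{x\}$$
for every rational $r>0$. This bound tends to 0 with $r$. The same proportion bounds $\sup_y|\bar F_n(y|x)-F(y|x)|$. Hence Theorem 1(b) gives (1.1) at $x$, with probability 1, without further continuity assumptions.
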